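\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[capitalize]{cleveref}

\newcommand{\Pop}{\mathcal{N}}
\newcommand{\Cases}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{Unbiased Lexicase Selection of a Whole Generation Takes Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lexicase Selection in Subquadratic Time}
\institute{}
\maketitle

\begin{abstract}
Lexicase selection needs time quadratic in the population size $N$ to choose the parents of one generation, even if the population is diverse. We break this barrier for all populations. For $C$ training cases, we compute unbiased estimates of all selection probabilities, with relative error $\eps$ and additive error $\eps/N$, in time $NC+N^{1.843}C^{0.157}$ up to factors polynomial in $\log(NC)$ and $1/\eps$. Every parent drawn from these estimates has exactly the lexicase distribution. The parents are not independent, but they can be coupled with independent ones so that the expected fraction of mismatches is at most $\eps$. The algorithm uses subcubic Boolean matrix multiplication, and we prove that, conversely, any such speed-up yields a subcubic algorithm for Boolean matrix multiplication.
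\end{abstract}

\section{Introduction}

Lexicase selection~\cite{spector,hsm} chooses a parent by filtering the population through the training cases in random order. It is widely used in genetic programming, but it is expensive. With $N$ individuals and $C$ cases the table of losses has $NC$ entries, whereas selecting $N$ parents may take $\Theta(N^2C)$ steps.

Helmuth, Lengler and La~Cava~\cite{hll} explained why the factor $C$ is rarely paid in full. If among any $k$ individuals there are two that differ on at least $\theta C$ cases, then one selection takes at most $4N/\theta+2kC$ evaluations in expectation. For constant $k$ and $\theta$, a generation therefore costs $O(N^2+NC)$. No assumption on diversity removes the term $N^2$ from this procedure, since every selection begins with a pass over the population.

A natural way out is to compute the selection probabilities once, and then to draw all parents from a roulette wheel. La~Cava et al.~\cite{lacava} considered this and set it aside, because their formula for the probabilities takes exponential time. Dolson~\cite{dolson} showed that exact computation is NP-hard and suggested looking for approximations. Plexicase selection~\cite{plexicase} is one such approximation. It uses pairwise dominance tests and a heuristic formula, and it has no error bound. DALex~\cite{dalex} imitates lexicase selection by a matrix product, which has $N^2$ entries. Weighted shuffles~\cite{scale} save evaluations but change the distribution. To our knowledge, no method with a guarantee on the selection probabilities was known to be polynomially faster than $N^2$.

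This paper asks whether the quadratic cost is inherent. We show that it is not, and we identify the tool that is needed to avoid it.

\subsection{Our contributions}

Let $p_a$ be the probability that lexicase selection returns the individual $a$. Fix a constant $\omega\in[2,3)$ such that two Boolean $n\times n$ matrices can be multiplied deterministically in time $O(n^\omega)$, and let
\[
\gamma:=(3-\omega)/4 .
\]
One may take $\omega=2.372$~\cite{alman}, which gives $\gamma=0.157$.\footnote{The recently announced bound of $9/4$ on the matrix multiplication exponent~\cite{openai} would allow any $\gamma<3/16$. We do not rely on it.} Throughout, $\eps\in(0,1)$ is an accuracy parameter, and $O^*$ hides factors polynomial in $\log(NC)$ and $1/\eps$.

\begin{enumerate}
\item For every population, we compute in expected time $O^*(NC+N^{2-\gamma}C^\gamma)$ a random probability vector $q$ with $E[q_a]=p_a$ and $E|q_a-p_a|\le\eps(p_a+1/N)$ for all $a$ (\cref{thm:main}). This gives all parents of a generation (\cref{cor:parents}). For constant $\eps$, the time is polynomially smaller than $N^2$ whenever the input size $NC$ is.
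\item We prove a converse (\cref{thm:bmm}). Estimating the probabilities to this accuracy in time $O(N^{2-\delta})$, even for binary losses and $C=O(\sqrt N)$, gives Boolean matrix multiplication in time $O(n^{3-\delta}\log n)$.
\item We give evidence that the semi-dynamic variant of $\epsilon$-lexicase selection is harder. A result like ours for that variant would solve the Orthogonal Vectors problem in subquadratic time (\cref{thm:ov}).
\end{enumerate}

The first result also covers static $\epsilon$-lexicase selection and down-sampled lexicase selection, since both run the plain algorithm on a table of losses that is fixed for the generation.

We use several known ideas. Averaging over all combinations of independent samples is the principle of product-form estimators~\cite{kuntz}. Continuing one random path in several ways is the splitting method of rare-event simulation~\cite{kahn}. Our final normalization is Lahiri's method for unbiased ratio estimates~\cite{lahiri}, and the two subroutines in \cref{sec:tools} adapt standard techniques. The new part is a way to cut the runs of lexicase selection so that about $\sqrt{NC}$ pieces, recombined, estimate a probability of order $1/N$ as well as $N$ independent runs do.

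\section{Preliminaries}

\subsection{Lexicase Selection}

The input is a real loss $L(a,c)$ for every individual $a$ in the population $\Pop$ and every case $c\in\Cases$, where $N=|\Pop|\ge2$ and $C=|\Cases|$. Comparing two losses takes constant time. Lexicase selection starts with the pool $\Pop$ and visits the cases in uniformly random order. At each case it keeps the members of the pool whose loss is smallest. It returns a uniformly random survivor.

Individuals with identical loss vectors can be grouped in time $O(NC\log N)$. We keep one individual from each group, and at the end we divide its estimate equally among the group. This preserves the guarantees of \cref{thm:main}. So until the end of \cref{sec:main} we assume that there are no duplicates, and we only use $|\Pop|\le N$.

It is convenient to draw cases with replacement. A \emph{word} is a finite sequence of cases, and a \emph{random word} has independent uniform letters. The \emph{pool} $P(x)$ consists of the individuals that survive the word $x$. For the empty word, $P(\emptyset)=\Pop$. A \emph{run} is an infinite random sequence $\sigma$ of cases, and $\sigma_{\le t}$ denotes its first $t$ letters. Comparing losses lexicographically along a run almost surely gives a total order of $\Pop$, which we call a \emph{random ranking}. Its first element is the \emph{winner} of the run. Repeated cases have no effect, and the first occurrences form a uniform permutation. Hence $a$ wins with probability $p_a$.

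\begin{definition}[Conditional Probability and Risk]
For a word $x$ and a ranking $\rho$, let $W(x,\rho)$ be the member of $P(x)$ that comes first in $\rho$. Let $p_a(x):=\Pr[W(x,\rho)=a]$, where $\rho$ is a random ranking. For $a\in P(x)$, the \emph{risk} $\kappa_a(x)$ is the fraction of cases $c$ with $a\notin P(xc)$.
\end{definition}

If a run starts with $x$ and its remaining letters define the ranking $\rho$, then its winner is $W(x,\rho)$. So $p_a(x)$ is the probability that $a$ wins, given that the run starts with $x$.

\begin{lemma}\label{lem:basic}
Let $x$ be a word.
\begin{enumerate}
\item[(i)] If $z$ is a random word of any fixed length, then $E[p_a(xz)]=p_a(x)$.
\item[(ii)] Let $z$ be a word with $a\in P(xz)$. Then $W(x,\rho)=a$ implies $W(xz,\rho)=a$. Moreover, $p_a(xz)\ge p_a(x)$ and $\kappa_a(xz)\le\kappa_a(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the law of total probability. Part (ii) follows from $a\in P(xz)\subseteq P(x)$. If $a$ comes first in the larger pool, it comes first in the smaller one. If a member of the smaller pool beats $a$ on a case, that member also lies in the larger pool.
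\end{proof}

\subsection{Pilot Rankings}

Take $\sqrt N$ random words $x$ and $\sqrt N$ random rankings $\rho$. The table of all winners $W(x,\rho)$ has $N$ entries, each with the lexicase distribution, and we will see that it can be filled in subquadratic time. The difficulty is that the entries are dependent. If the words are too long, they already determine the winner and every row is constant. If they are too short, every column is constant.

For an individual with $p_a\approx1/N$, the right place to cut a run is where $p_a(\sigma_{\le t})$ has grown to about $1/\sqrt N$. This place depends on both the run and its winner, and it is defined by the very probabilities that we want to compute. We locate it with the following device.

\begin{definition}[Pilot Index]
Let $\rho_1,\dots,\rho_K$ be independent random rankings, called \emph{pilots}. The \emph{pilot index} $\tau_a(x)$ is the smallest $j$ with $W(x,\rho_j)=a$, or $\infty$ if there is no such $j$.
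\end{definition}

One should think of $\tau_a(x)$ as a rough estimate of $1/p_a(x)$. By \cref{lem:basic}(ii), it never increases as long as $a$ stays in the pool. Thus it changes from infinite to finite at most once along a run won by $a$. That is where we will cut the run.

For every integer $m\ge1$ and every $y\in[0,1]$, the number $my(1-y)^{m-1}$ is a binomial probability. Therefore
\begin{equation}\label{eq:binom}
y(1-y)^m\le y(1-y)^{m-1}\le 1/m .
\end{equation}

\begin{lemma}\label{lem:pilot}
Fix a word $x$ and an integer $k\le K$. Let $z$ be a random word of fixed length, independent of the pilots. Then
\[
\Pr[\tau_a(xz)\le k]\le k\,p_a(x)
\quad\text{and}\quad
\Pr[\tau_a(x)=\infty,\ \tau_a(xz)\le k]\le k/K .
\]
\end{lemma}
\begin{proof}
By \cref{lem:basic}(i), the event $W(xz,\rho_j)=a$ has probability $p_a(x)$. A union bound over $j\le k$ gives the first claim. This event is independent of the $K-1$ events $W(x,\rho_{j'})\ne a$ with $j'\ne j$. So the second probability is at most $k\,p_a(x)(1-p_a(x))^{K-1}$, and we apply~\eqref{eq:binom}.
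\end{proof}

\section{Main Result: A Whole Generation in Subquadratic Time}\label{sec:main}

\subsection{Preliminaries}\label{sec:tools}

We will use Ville's inequality~\cite{ville}: a non-negative supermartingale that starts at $1$ ever reaches the value $y$ with probability at most $1/y$. We also need two subroutines. The first fills a table of winners. It is the block technique known from maximum witnesses and bottleneck products~\cite{ckl,vwy}.

\begin{lemma}\label{lem:table}
Given $u$ pools, $v$ rankings and a positive integer $s\le\min\{u,v,N\}$, we can find the first member of every pool in every ranking in total time $O(uvN/s^{2\gamma})$.
\end{lemma}
\begin{proof}
Cut each ranking into $g:=\lceil s^{2\gamma}\rceil$ consecutive blocks of size $O(N/g)$. The Boolean product of a $u\times N$ matrix and an $N\times vg$ matrix tells us which pools meet which blocks. Using $s\times s$ tiles, it takes time $O(uvNg/s^{3-\omega})=O(uvN/s^{2\gamma})$. For each pool and each ranking, we then find the first block that meets the pool and scan it. This takes time $O(g+N/g)=O(N/s^{2\gamma})$ per pair, since $g=O(\sqrt N)$.
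\end{proof}

The second subroutine produces the pools and rankings. It groups similar individuals by sampling coordinates, as in locality-sensitive hashing~\cite{im}. Its only purpose is to improve the dependence on $C$.

\begin{lemma}\label{lem:sort}
After a randomized preprocessing of time $O^*(NC)$, we can generate a random ranking, or compute the pool of a random word $x$ of prescribed length $O^*(C)$, in expected time $O^*(N+C)$. The expectation includes the randomness of the preprocessing, which has no influence on the output.
\end{lemma}
\begin{proof}
Let $\Lambda:=\lceil4\ln(NC)\rceil$. For every power of two $h$ with $1\le h\le C$, build $3\Lambda$ independent partitions of $\Pop$ \emph{of scale $h$}. Each of them groups the individuals by their losses on a random word of length $h-1$. Choose a center in every class. For every partition and every case $c$, store the list of individuals whose loss on $c$ differs from that of their center. This takes time $O^*(NC)$.

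Given $x$, extend it by random letters to length at least $2C\Lambda$, and append a random permutation of $\Cases$. Call the resulting word $y$. For every partition, say of scale $h$, and every position $j\le2h\Lambda$, add $j$ to the \emph{record} of each individual on the list of the case $y_j$. Each partition has its own records.

We find the first position of $y$ at which two individuals $a,b$ differ as follows. For every partition in which they share a class, test the positions in their two records. These include all positions up to $2h\Lambda$ at which $a$ and $b$ differ. So if any tested position separates them, the smallest such position is the answer. If no partition gives an answer, scan all of $y$. With $O(N\log N)$ such comparisons we sort $\Pop$ along $y$, which for $x=\emptyset$ gives a random ranking. The pool $P(x)$ consists of the first individual and of all those that first differ from it after position $|x|$. The result is always correct, and the time is always $O^*(NC)$.

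Let $d(a,b)\in[1/C,1]$ be the fraction of cases on which $a\ne b$ differ. We consider three kinds of bad events.
\begin{itemize}
\item A pair with $d(a,b)>2\Lambda/h$ shares a class in a given partition of scale $h$. This is impossible for $h=1$. For $h\ge2$ it has probability at most $e^{-2\Lambda(h-1)/h}\le e^{-\Lambda}$.
\item A given record has more than $24\Lambda^2$ entries. If no event of the first kind occurs, its length is binomial with mean at most $4\Lambda^2$. So this has probability at most $e^{-\Lambda}$ by the Chernoff bound.
\item A given pair requires a scan of $y$. Let $h$ be the power of two with $1/2<h\,d(a,b)\le1$. The pair shares a class in each partition of scale $h$ with probability at least $(1-1/h)^{h-1}\ge1/e$. So it shares none with probability at most $(1-1/e)^{3\Lambda}\le e^{-\Lambda}$. It agrees on the first $2h\Lambda$ positions of $y$ with probability at most $e^{-\Lambda}$. If neither happens, there is no scan.
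\end{itemize}
With probability $1-O^*((NC)^{-2})$ no bad event occurs. In that case, building the records takes time $O^*(N+C)$ and each comparison takes time $O^*(1)$.
\end{proof}

We can now state the main result. It makes no assumption on the population.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given the losses and $\eps\in(0,1)$, runs in expected time $O^*(NC+N^{2-\gamma}C^\gamma)$ and returns a probability vector $q$ on $\Pop$ such that, for every $a\in\Pop$,
\[
E[q_a]=p_a\qquad\text{and}\qquad E|q_a-p_a|\le\eps\,(p_a+1/N).
\]
\end{theorem}

We prove the theorem with $15\eps$ in place of $\eps$, which suffices.

\subsection{Cutting a Run}

Set
\[
\lambda:=\lceil\ln(N/\eps)\rceil,\quad
J:=\lceil\log_2(2C\lambda)\rceil,\quad
H:=\lceil(J+1)\lambda^2/\eps\rceil,\quad
r:=(J+1)H,
\]
and let $D$ be the smallest power of two with $D\ge2rC/\eps$. Then $r=O^*(1)$ and $D=O^*(C)$.

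If $D>N$, we return the empirical distribution of the winners of $\lceil N/\eps^2\rceil$ independent runs. It is unbiased and satisfies $E|q_a-p_a|\le\eps\sqrt{p_a/N}\le\eps(p_a+1/N)$. By \cref{lem:sort}, the expected time is $O^*(N(N+C))=O^*(NC)$.

From now on let $D\le N$, so that also $C\le N$. Let $s$ be the largest power of two with $s^2D\le N$. We use $K:=sD$ pilots. Note that
\begin{equation}\label{eq:sizes}
N/4<sK\le N,\qquad s>\tfrac12\sqrt{N/D},\qquad K\le\sqrt{ND}.
\end{equation}

We only cut runs at a few \emph{checkpoints} $0=t_0<t_1<\dots<t_r$. To define them, divide $[0,H]$ into $H$ \emph{windows} of length $1$. For $0\le j<J$, divide $[2^jH,2^{j+1}H]$ into $H$ windows of length $2^j$. The checkpoints are the endpoints of the windows. A window that starts at $t$ has length $1$ or length at most $t/H$. Moreover, $t_r\ge2C\lambda$ and $t_r=O^*(C)$.

\begin{definition}[Type of a Run]
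Fix the pilots, and let $\sigma$ be a run with winner $a$. It has \emph{type $0$} if $\tau_a(\emptyset)<\infty$. For $1\le i\le r$ and $k\in\{2s,4s,\dots,K\}$, it has \emph{type $(i,k)$} if
\[
\tau_a(\sigma_{\le t_{i-1}})=\infty\qquad\text{and}\qquad k/2<\tau_a(\sigma_{\le t_i})\le k .
\]
A run without a type is \emph{exceptional}.
\end{definition}

There are $G:=1+r\log_2D=O^*(1)$ types. Since the pilot index of the winner never increases, no run has two types. An exceptional run either has $\tau_a(\sigma_{\le t_r})=\infty$, or it has a \emph{jump}, by which we mean a window in which the pilot index drops from $\infty$ to at most $s$.

We need that exceptional runs are rare even among the runs won by a given individual. The next lemma limits how much this conditioning can distort a window.

\begin{lemma}\label{lem:window}
Let $x$ be a word with $p_a(x)>0$, let $\kappa:=\kappa_a(x)$, and let $S$ be a set of words of length $\ell$. Given that a run starts with $x$ and is won by $a$, the probability that its next $\ell$ letters form a word in $S$ is at most
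\[
(1+\ell\kappa C)\,\frac{|S|}{C^\ell}+\binom{\ell}{2}\kappa^2 .
\]
\end{lemma}
\begin{proof}
Generate the conditioned run letter by letter. After the word $w$, the next letter is $c$ with probability $p_a(wc)/(C\,p_a(w))$. This is $0$ if $a\notin P(wc)$, and it is at least $1/C$ otherwise, by \cref{lem:basic}(ii). For each letter of the second kind, split its probability into an \emph{ordinary} part $1/C$ and a \emph{special} remainder, and mark the step accordingly. The special parts sum to $\kappa_a(w)\le\kappa$.

Whatever happened before, a step is thus special with probability at most $\kappa$, and it is ordinary with a prescribed letter with probability at most $1/C$. So two or more of the $\ell$ steps are special with probability at most $\binom\ell2\kappa^2$. A prescribed word is generated with at most one special step with probability at most $C^{-\ell}+\ell\kappa C^{-(\ell-1)}$. Summing over $S$ gives the claim.
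\end{proof}

\begin{lemma}\label{lem:exceptional}
For a run $\sigma$ that is independent of the pilots,
\[
\Pr[a\text{ wins and }\sigma\text{ is exceptional}\,]\le2\eps\,(p_a+1/N).
\]
\end{lemma}
\begin{proof}
Suppose first that $a$ wins and $\tau_a(\sigma_{\le t_r})=\infty$. Then the pool at time $t_r$ contains another individual, which agrees with $a$ on all cases drawn so far. This has probability at most $N(1-1/C)^{t_r}\le Ne^{-2\lambda}\le\eps/N$.

Next we show that the risk of a surviving individual decays like $1/t$. Let
\[
M_t:=\exp\Big(\sum\nolimits_{j=0}^{t-1}\kappa_a(\sigma_{\le j})\Big)\ \text{ if }a\in P(\sigma_{\le t}),
\qquad M_t:=0\ \text{ otherwise.}
\]
Since $(1-\kappa)e^\kappa\le1$, this is a supermartingale with $M_0=1$. The risk never increases, so $a\in P(\sigma_{\le t})$ and $t\,\kappa_a(\sigma_{\le t})>\lambda$ together imply $M_t>e^\lambda$. By Ville's inequality, the probability that this happens for some $t$ is at most $e^{-\lambda}\le\eps/N$.

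It remains to treat jumps in the other runs. Fix a window with start $t$ and length $\ell$. Fix a word $x$ of length $t$ with $p_a(x)>0$ and $t\kappa\le\lambda$, where $\kappa:=\kappa_a(x)$. Either $\ell=1$, or $\ell\kappa\le\lambda/H\le1$. In both cases,
\[
1+\ell\kappa C\le2C\qquad\text{and}\qquad\binom\ell2\kappa^2\le\lambda^2/H^2 .
\]
Let $S$ be the set of words $z$ of length $\ell$ with $\tau_a(x)=\infty$ and $\tau_a(xz)\le s$. This set depends only on the pilots, and \cref{lem:pilot} gives $E[|S|/C^\ell]\le s/K=1/D$. Apply \cref{lem:window} for fixed pilots and then average over them. Given that the run starts with $x$ and is won by $a$, a jump in this window has probability at most $2C/D+\lambda^2/H^2$.

For a fixed window, the probabilities of these conditioning events sum to at most $p_a$. So all $r$ windows together contribute at most
\[
p_a\Big(\frac{2rC}{D}+\frac{(J+1)\lambda^2}{H}\Big)\le2\eps\,p_a .
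\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{The Estimator}

Let $R:=\lceil10G/\eps^2\rceil$. Alg.~\ref{alg:est} estimates the contribution of each type with a table whose shape suits that type. Each table has at most $R^2N$ entries.

\begin{algorithm}[t]
\caption{{\bf Unbiased Estimator} for the vector $(p_a)_{a\in\Pop}$. All draws are independent.}\label{alg:est}
\small
\begin{enumerate}
\item Draw the pilots $\rho_1,\dots,\rho_K$.
\item Draw $RK$ random rankings. If $\tau_a(\emptyset)<\infty$, let $X^0_a$ be the fraction of them in which $a$ comes first. Otherwise let $X^0_a:=0$.
\item For every type $(i,k)$:
\begin{enumerate}
\item draw $Rs$ random words $x$ of length $t_{i-1}$, the \emph{roots};
\item for each root, draw $K/k$ random words $z$ of length $t_i-t_{i-1}$, its \emph{branches};
\item draw $Rk$ random rankings $\pi$, shared by all roots and branches;
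\item let $X^{(i,k)}_a$ be the average, over all $R^2sK$ triples $(x,z,\pi)$, of
\[
f_a(x,z,\pi):=\one\big[\,W(xz,\pi)=a,\ \ \tau_a(x)=\infty,\ \ k/2<\tau_a(xz)\le k\,\big].
\]
\end{enumerate}
\item Draw one run. Let $X^{\mathrm{exc}}_a:=1$ if it is exceptional and won by $a$, and $X^{\mathrm{exc}}_a:=0$ otherwise.
\item Return $X:=X^0+\sum_{(i,k)}X^{(i,k)}+X^{\mathrm{exc}}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:error}
The output of Alg.~\ref{alg:est} is non-negative and satisfies $\sum_aX_a\le G+1$. For every $a$, we have $E[X_a]=p_a$ and $E|X_a-p_a|\le5\eps(p_a+1/N)$.
\end{lemma}
\begin{proof}
Each of the $G+1$ summands of $X$ is a non-negative vector with sum at most $1$. Write $\boldsymbol\rho$ for the list of pilots. Given $\boldsymbol\rho$, the mean of each summand of $X_a$ is the probability that a run is won by $a$ and has the corresponding type, or is exceptional. These events partition the event that $a$ wins. Hence
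\begin{equation}\label{eq:unbiased}
E[X_a\mid\boldsymbol\rho]=p_a\qquad\text{for every choice of }\boldsymbol\rho .
\end{equation}

Fix a type $(i,k)$. The conditional variance of $X^{(i,k)}_a$ is the average, over all ordered pairs of triples, of the conditional covariance of $f=f_a(x,z,\pi)$ and $f'=f_a(x',z',\pi')$. Below, ``same'' and ``different'' refer to the draws and not to their values. If the roots are different and the rankings are different, then $f$ and $f'$ are independent given $\boldsymbol\rho$. In each of the five other situations, we bound the expected conditional covariance by $E[ff']$.

\begin{enumerate}
\item \emph{Same root, different branches, different rankings.} These pairs form at most a fraction $1/(Rs)$ of all pairs. Given $x$, the events $\tau_a(x)=\infty$, $W(xz,\pi)=a$ and $W(xz',\pi')=a$ are independent. By~\eqref{eq:binom} and \cref{lem:basic}(i),
\[
E[ff']\le E\big[(1-p_a(x))^K\,p_a(x)^2\big]\le p_a/K .
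\]
\item \emph{Same root, same branch, different rankings.} The fraction is at most $k/(RsK)$. Using the event $\tau_a(xz)>k/2$ in the same way,
\[
E[ff']\le E\big[(1-p_a(xz))^{k/2}\,p_a(xz)^2\big]\le2p_a/k .
\]
\item \emph{Same root, different branches, same ranking.} The fraction is at most $1/(R^2sk)$. Given $x$, the event $W(xz,\pi)=a$ is independent of the event that $\tau_a(x)=\infty$ and $\tau_a(xz')\le k$. By \cref{lem:pilot}, $E[ff']\le p_a\,k/K$.
\item \emph{Same triple.} The fraction is $1/(R^2sK)$, and $E[ff']\le p_a$.
\item \emph{Different roots, same ranking.} The fraction is at most $1/(Rk)$. The events $W(xz,\pi)=a$ and $\tau_a(x'z')\le k$ are independent. By \cref{lem:pilot}, applied to the empty word, $E[ff']\le p_a\cdot kp_a$.
\end{enumerate}
Summing up and using~\eqref{eq:sizes}, we obtain
\[
E\big[\mathrm{Var}(X_a^{(i,k)}\mid\boldsymbol\rho)\big]
\le\frac{5p_a}{RsK}+\frac{p_a^2}{R}
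\le\frac{20p_a/N+p_a^2}{R}
\le\frac{10}{R}\,(p_a+1/N)^2 .
\]
The same bound holds for type $0$, whose expected conditional variance is at most $\Pr[\tau_a(\emptyset)<\infty]\cdot p_a/(RK)\le p_a^2/R$.

Let $Y_a:=X_a-X_a^{\mathrm{exc}}$. Its $G$ summands are independent given $\boldsymbol\rho$. By the Cauchy--Schwarz inequality and the choice of $R$,
\[
E\big|Y_a-E[Y_a\mid\boldsymbol\rho]\big|\le\sqrt{10G/R}\;(p_a+1/N)\le\eps\,(p_a+1/N).
\]
By \cref{lem:exceptional},
\[
E\big|X_a^{\mathrm{exc}}-E[X_a^{\mathrm{exc}}\mid\boldsymbol\rho]\big|\le2E[X_a^{\mathrm{exc}}]\le4\eps\,(p_a+1/N).
\]
The last claim now follows from~\eqref{eq:unbiased} and the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:time}
Alg.~\ref{alg:est} can be executed in expected time $O^*(NC+N^{2-\gamma}C^\gamma)$.
\end{lemma}
\begin{proof}
Steps 1 to 3 use $O(GRK)=O^*(K)$ rankings and words $x$ or $xz$. Each of these words is, on its own, a random word of length $O^*(C)$. By \cref{lem:sort} and linearity of expectation, all rankings and pools are obtained in expected time $O^*(NC+NK)$.

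For a type $(i,k)$ we compute three tables of winners:
\begin{itemize}
\item the $Rs$ pools $P(x)$ against all $K$ pilots;
\item the $RsK/k$ pools $P(xz)$ against the first $k$ pilots;
\item the $RsK/k$ pools $P(xz)$ against the $Rk$ rankings $\pi$.
\end{itemize}
Each table has at least $s$ rows, at least $s$ columns, and at most $R^2N$ entries. By \cref{lem:table} and~\eqref{eq:sizes}, it takes time
\[
O(R^2N^2/s^{2\gamma})=O\big(R^2N^2(D/N)^\gamma\big)=O^*(N^{2-\gamma}C^\gamma).
\]
A triple can only contribute to its own winner $a$, which is found in the third table. We store each row of the first two tables as a search tree that maps an individual to its first occurrence in the row. Then the conditions on $\tau_a(x)$ and $\tau_a(xz)$ are checked in time $O(\log N)$ per triple.

In Step 4 we draw $t_r$ letters and one ranking for the rest of the run. We compute the pools at the checkpoints directly and scan all pilots for each of them. This takes time $O^*(NC+NK)$. Finally, $NK=O^*(N^2(C/N)^{1/2})$ is within the claimed bound, because $C\le N$ and $\gamma\le1/4$.
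\end{proof}

\begin{proof}[of \cref{thm:main}]
The vector $X$ need not sum to $1$, and simply dividing by its sum would introduce a bias. Instead, we run Alg.~\ref{alg:est}, let $Z:=\sum_aX_a$, and accept with probability $Z/(G+1)$. We repeat this independently until we accept, and then return $q:=X/Z$. Since $E[Z]=1$, the expected number of attempts is $G+1=O^*(1)$. The time bound follows from \cref{lem:time} and Wald's identity.

The law of the accepted vector has density $Z$ with respect to the law of $X$. Hence $E[q_a]=E[X_a]=p_a$. By \cref{lem:error}, we have $E|Z-1|\le\sum_aE|X_a-p_a|\le10\eps$. Therefore
\begin{align*}
E|q_a-p_a|=E|X_a-Zp_a|&\le E|X_a-p_a|+p_a\,E|Z-1|\\
&\le15\eps\,(p_a+1/N),
\end{align*}
as required.
\end{proof}

\begin{corollary}\label{cor:parents}
Each of the following can be computed in expected time $O^*(NC+N^{2-\gamma}C^\gamma)$.
\begin{enumerate}
\item[(i)] A list of $N$ parents, each of which has exactly the lexicase distribution. The list can be coupled with $N$ independent lexicase selections so that each position differs with probability at most $\eps$.
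\item[(ii)] Numbers $\tilde p_a$ such that, with probability at least $1-1/N$, all $a\in\Pop$ satisfy $|\tilde p_a-p_a|\le\eps(p_a+1/N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), draw the parents independently from $q$. Each of them equals $a$ with probability $E[q_a]=p_a$. Given $q$, couple each draw optimally with a draw from $p$, independently for all positions. The draws from $p$ have the same joint law for every $q$, so they are independent lexicase selections. A position differs with probability $\frac12\sum_aE|q_a-p_a|\le\eps$.

For (ii), use accuracy $\eps/4$. By Markov's inequality, each $q_a$ violates the bound with probability at most $1/4$. Take the coordinatewise median of $O(\log N)$ independent copies of $q$.
\end{proof}

\section{Hardness Results: Matrix Products and Orthogonal Vectors}

The \emph{estimation problem} for a selection method is to output numbers $\tilde p_a$ such that, with probability at least $2/3$, all individuals satisfy $|\tilde p_a-p_a|\le(p_a+1/N)/100$. By the Chernoff bound, any routine that selects $N$ independent parents solves this problem with $O(\log N)$ calls. So the results of this section also apply to such routines, up to a logarithmic factor.

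\subsection{Lexicase Selection Multiplies Boolean Matrices}

By \cref{cor:parents}(ii), any algorithm for Boolean matrix multiplication with exponent below $3$ solves the estimation problem for $C=O(\sqrt N)$ with exponent below $2$. The next theorem is the converse.

\begin{theorem}\label{thm:bmm}
Let $0<\delta\le1/2$. Suppose that the estimation problem for lexicase selection with binary losses and $C\le3\sqrt N$ can be solved in expected time $O(N^{2-\delta})$. Then two Boolean $n\times n$ matrices can be multiplied in expected time $O(n^{3-\delta}\log n)$, with error probability at most $1/n$.
\end{theorem}
\begin{proof}
We may assume $n=m^2$ for an integer $m$. The product splits into $n$ products $AB$, where $A$ has size $m\times n$ and $B$ has size $n\times m$. For each of them we build a population of size $N=2n$ with $C=2m+1$ cases. There is one case for each row $i$ of $A$, one for each column $j$ of $B$, and an extra case $\star$. All losses are $1$, with the following exceptions.
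\begin{itemize}
\item For $1\le l\le n$, an individual $b_l$ has loss $0$ on $\star$, on the rows $i$ with $A_{il}=1$, and on the columns $j$ with $B_{lj}=1$.
\item For each row $i$ and column $j$, an individual $a_{ij}$ has loss $0$ on $i$ and on $j$.
\end{itemize}
If $(AB)_{ij}=1$, then some $b_l$ is at least as good as $a_{ij}$ on every case and better on $\star$. So $a_{ij}$ is never selected. If $(AB)_{ij}=0$, then $a_{ij}$ is selected whenever $i$ and $j$ are the first two cases. This has probability $2/(C(C-1))\ge2/(3N)$. A correct estimate is at most $0.01/N$ in the first situation and at least $0.65/N$ in the second, so it reveals the entry.

Building one population takes time $O(n^{3/2})$. We solve each of the $n$ instances $O(\log n)$ times and decide each entry by majority.
\end{proof}

\subsection{Semi-Dynamic $\epsilon$-Lexicase Selection Finds Orthogonal Vectors}

In semi-dynamic $\epsilon$-lexicase selection~\cite{lacava}, a case $c$ keeps those members of the pool whose loss exceeds the minimum in the pool by at most $\epsilon_c$. Here $\epsilon_c$ is the median absolute deviation of the losses on $c$ in the whole population. Each case is used once, and a uniformly random survivor is returned.

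In the \emph{Orthogonal Vectors} problem we are given lists $A,B$ of $n$ vectors in $\{0,1\}^d$, and we must decide whether some $a\in A$ and $b\in B$ have inner product $0$. The pairs of opposite cases in the following proof resemble the variable gadget of Dolson~\cite{dolson}.

\begin{theorem}\label{thm:ov}
Let $0<\delta\le1$. If the estimation problem for semi-dynamic $\epsilon$-lexicase selection can be solved in time $N^{2-\delta}C^{O(1)}$, then Orthogonal Vectors can be solved with bounded error in time $n^{2-\delta}(d\log n)^{O(1)}$.
\end{theorem}
\begin{proof}
By repeating vectors we may assume $n=2^h$ with $h\ge1$. Give the members of $B$ distinct addresses in $\{0,1\}^h$. Every member of $A$ and of $B$ becomes an individual. There are $C=d+2h^2d$ cases.
\begin{itemize}
\item Each coordinate $c$ gives a \emph{coordinate case}. On it, $a\in A$ has loss $1+a_c$ and $b\in B$ has loss $1-b_c$.
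\item Each index $1\le i\le h$ and bit $\beta$ give $hd$ identical \emph{address cases} $(i,\beta)$. On them, $b\in B$ has loss $0$ if bit $i$ of its address is $\beta$, and loss $2$ otherwise. All members of $A$ have loss $1$.
\end{itemize}
We add $2n$ individuals with loss $9$ on every case, $2n$ with loss $10$, and $4n$ with loss $11$. Then $N=10n$. On every case the median is $10$ and the median absolute deviation is $1$. The added individuals are removed by the first case. Any other individual is removed exactly if it has loss $2$ while a member of the pool has loss $0$.

Coordinate cases remove no member of $B$. The first address case with index $i$, say $(i,\beta)$, removes the members of $B$ whose bit $i$ is not $\beta$. Later cases with index $i$ remove nobody, since all remaining members of $B$ have the same loss on them. Thus exactly one member $b^*$ of $B$ survives all cases, and it is uniformly distributed.

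Suppose that $b\in B$ is orthogonal to no member of $A$. If $b^*=b$, then every member of $A$ is removed by some coordinate case. Hence $p_b=1/n$.

Now suppose that $b$ is orthogonal to $a\in A$. Let $F$ be the event that all $h$ indices occur before the first coordinate case. Then $\Pr[F]\ge1-hd/(d+2hd)\ge1/2$. Moreover, $F$ is independent of $b^*$, because exchanging the cases $(i,0)$ and $(i,1)$ preserves $F$ and flips bit $i$ of the address of $b^*$. If $F$ occurs and $b^*=b$, then $a$ survives too, and $b$ is returned with probability at most $1/2$. Hence $p_b\le3/(4n)$.

Correct estimates for the members of $B$ have error at most $0.011/n$, so they distinguish the two situations.
\end{proof}

\section{Discussion}

\Cref{cor:parents}(i) has zero bias in the sense of Baker~\cite{baker}: every individual is chosen exactly $Np_a$ times in expectation, however small $p_a$ is. It does not reproduce the joint distribution of $N$ independent selections, because all parents share the random vector $q$. However, the time is polynomial in $1/\eps$. So for $C\le N^{1-\Omega(1)}$ we may take $\eps$ to be a small negative power of $N$. The time then remains $N^{2-\Omega(1)}$, and in expectation only $N^{1-\Omega(1)}$ parents differ from independent ones.

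Our result is asymptotic, and we report no experiments. The hidden factors are large, and we do not expect Alg.~\ref{alg:est} as stated to beat the usual implementation for a thousand individuals. \Cref{thm:bmm} indicates why a simple alternative with the same guarantee will be hard to find. Both of our reductions between estimation and matrix multiplication are combinatorial, while the best combinatorial algorithm for Boolean matrix multiplication that we know of takes time $n^3/2^{\Omega(\sqrt{\log n})}$~\cite{clw}. This barrier concerns accuracy for every individual. It does not rule out simpler methods that only control the total variation distance.

Helmuth et al.~\cite{hll} noted that the pool-dependent variants of $\epsilon$-lexicase selection are harder to analyze. In the semi-dynamic variant, removing one individual can help a second one at the expense of a third, so the rest of a run no longer acts as a ranking. \Cref{thm:ov} suggests that this is a real obstacle. Extending \cref{thm:main} to this variant would refute the Orthogonal Vectors conjecture in moderate dimension~\cite{gikw}. Since other fine-grained hypotheses have recently been refuted~\cite{avw}, we have stated the theorem as a reduction, which holds regardless of that conjecture.

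\section{Conclusions}

We have shown that all lexicase selection probabilities can be estimated, and a whole generation can be selected without bias, in time polynomially below $N^2$ whenever $C\le N^{1-\Omega(1)}$. No diversity is needed. The proof rests on one property of lexicase selection: as long as an individual survives, its chance of winning only grows and its risk only shrinks. We have also shown that subquadratic estimation and subcubic Boolean matrix multiplication reduce to each other.

Several questions remain. Can $N$ exactly independent parents be drawn in subquadratic time? What is the best exponent for small $C$, where our method stops at $7/4$ even if $\omega=2$? And can tables of shared pools and rankings be made fast in practice on hardware built for matrix products?

\end{document}
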